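# Lifting in batches and the number of facets of the linear ordering polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the facets of the linear ordering polytope on $n$ elements and determine how many of them simultaneous lifting can reach. For every fixed $\alpha\in(0,1]$, the number of facets that can be built by repeated lifting, with at most $n^\alpha$ new elements per step, is $n^{(1/2+\alpha/4+o(1))n^2}$. In particular, the polytope has $n^{(3/4+o(1))n^2}$ facets, and so does the acyclic subgraph polytope of the complete digraph. For fixed $\alpha<1$, steps of size $n^\alpha$ miss almost every facet.

*Key words:* Zero–One Programming, Facets, Simultaneous Lifting, Linear Ordering Polytope, Acyclic Subgraph Polytope.

## 1. Introduction

This paper asks how much is gained by lifting many variables at once, and answers the question for a classical zero–one polytope. Given a linear ordering of $\{1,\dots,n\}$ and $i<j$, let $x_{ij}=1$ if $j$ precedes $i$, and $x_{ij}=0$ otherwise. The convex hull $P_n$ of these vectors is the *linear ordering polytope*. It has full dimension $D=\binom n2$. Setting $x_{ij}=0$ for all $j>r$ leaves a copy of $P_r$.

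Let $f$ be an affine function such that
$$f\ge 0 \tag{1}$$
defines a facet of $P_r$. A *lifting* of (1) by $k$ elements is an inequality
$$f+g\ge 0, \tag{2}$$
valid for $P_{r+k}$, in which $g$ is a linear form in the new variables $x_{ij}$, $r<j\le r+k$. These forms $g$ make up a polyhedron $L(f)$. It contains $0$, and it contains no line because $P_{r+k}$ is full dimensional. By a theorem of Zemel [15, Theorem 2 and Remark (2)],

> (2) defines a facet of $P_{r+k}$ if and only if $g$ is a vertex of $L(f)$.

We say that a facet of $P_n$ has *width at most $k$* if, after renumbering the elements, there are integers $2\le r_1<\dots<r_s=n$ with $r_1\le k+1$ and $r_{i+1}-r_i\le k$, such that its inequality restricts to a facet of every $P_{r_i}$. Thus it is built by lifting at most $k$ elements at a time. Let $F(n,k)$ be the number of these facets. Then $F(n,n)$ counts all the facets.

Zemel showed by examples that simultaneous lifting finds facets missed by the sequential method of Padberg [13]. The facets of $P_n$ have been studied in optimization [1, 8, 12]. They have also been studied in the theory of random utility, where they are the irredundant conditions on binary choice probabilities [5]. The large known families, such as those of [4, 8, 9], are indexed by graphs or weighted graphs. We know of no earlier lower bound for $F(n,n)$ that is superexponential in $D$. For arbitrary zero–one polytopes of dimension $d$, the number of facets is $O((d-2)!)$ [6], and Castillo and Ferroni [3] have constructed examples with $(d-O(\log d))!$ facets.

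Our main result is that, for every fixed $\alpha\in(0,1]$,
$$F(n,n^\alpha)=n^{(1/2+\alpha/4+o(1))n^2}. \tag{3}$$
All the facets in the lower bound descend from the single inequality $x_{12}\ge0$.

Several ingredients come from earlier work. Bounding a number of facets by a volume is due to Bárány (see [10]), and we estimate volumes by Maurey's sampling argument (compare [2]). Castillo and Ferroni [3] obtain one facet per permutation by writing heights in auxiliary zero–one coordinates, and we use that idea. Maksimenko [11] showed that products of Boolean variables can be represented on faces of $P_n$. Our offset coefficients are a form of the Cayley trick. The additional tasks here are to gain a factor of about $\sqrt k$ per coefficient, to use almost all pairs of elements, and to have a facet at every intermediate step.

Section 2 bounds the number of liftings in one step from above and from below (Theorems 1 and 2). Section 3 proves (3) and its consequences (Theorem 3 and Corollaries 1–3). Section 4 gives two small examples.

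## 2. The simultaneous lifting step

The upper bound holds for any zero–one program.

**Theorem 1.** *Let $X\subseteq\{0,1\}^d$ and $|X|\le V$, where $V\ge3$. Put $\Lambda=(23\sqrt{d\ln V})^d$.*

(a) *If $0\in X$, every polyhedron of the form $\{c: cx\ge\pi(x)\text{ for all }x\in X\}$ has at most $\Lambda$ vertices.*

(b) *If $\operatorname{conv}X$ is full dimensional, it has at most $(d+1)\Lambda$ facets.*

**Proof.** Let $s=\lceil d/\ln V\rceil$. A point of $\operatorname{conv}X$ is the mean of a distribution on $X$. The average of $s$ independent samples has expected squared distance at most $d/s\le\ln V$ from that point. Hence $\operatorname{conv}X$ is covered by $|X|^s\le(2\mathrm e)^d$ balls of radius $\sqrt{\ln V}$. The unit ball has volume at most $(2\pi\mathrm e/d)^{d/2}$, so
$$d!\operatorname{vol}(\operatorname{conv}X)\le\Lambda .$$

(a) For each vertex $c$, choose $d$ linearly independent members of $X$ whose constraints are tight. With $0$ they span a simplex of volume at least $1/d!$. Every interior point of this simplex, regarded as an objective function, has $c$ as its unique minimizer. Simplices of different vertices therefore have disjoint interiors.

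(b) In a full dimensional lattice polytope, the pyramids from one vertex over the facets that miss it have disjoint interiors and volume at least $1/d!$. Every facet misses one of $d+1$ fixed affinely independent vertices. So there are at most $(d+1)\,d!\operatorname{vol}$ facets. ∎

When $k$ elements are added to an ordering problem and the total is at most $n$, we have $d\le kn$ and may take $V=n^n$. Theorem 1 then allows about $n\sqrt k$ choices per new coefficient. We show that nearly this many can be realized, step after step.

Fix $0<\delta<\alpha\le1$ and an integer $t\ge2$, and let $n$ be large. Choose a prime $q$ with $\frac14n^{\alpha-\delta}\le q^2\le n^{\alpha-\delta}$, and put
$$T=\lfloor q/t\rfloor,\qquad \ell=\lceil5\log_2n\rceil,\qquad w=q^2+Tq+\ell,$$
$$K=\lfloor n^{\delta/2}\rfloor,\qquad m=Kw\left\lceil \frac{n^{1-\delta/2}}{Kw}\right\rceil .$$
Thus $Kw=\Theta(n^{\alpha-\delta/2})$ and $m=\Theta(n^{1-\delta/2})$.

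Call a facet (1) of $P_r$ *prepared* if the coefficient of $x_{12}$ is $1$ and we are given disjoint subsets of $\{3,\dots,r\}$, called *blocks*, with the following properties.

* **(P1)** One block is *open*: its size is a multiple of $Kw$, possibly zero, and is less than $(t+1)m$. All other blocks are *full*, of size $(t+1)m$.
* **(P2)** Every pair inside a block has coefficient zero in $f$.
* **(P3)** There is an ordering $O^*$ with $f=0$ in which each block is an interval.

**Theorem 2.** *Let (1) be a prepared facet of $P_r$, $r\le n$, with $H$ full blocks. There is an integer $k=(1+o(1))Kw$, depending only on $H$ and the parameters above, such that at least*
$$(m!\,T^m)^{HtKq^2}$$
*liftings of (1) are prepared facets of $P_{r+k}$ with $Kw$ more elements in their blocks. The term $o(1)$ is uniform in $H$.*

Here is the idea. The coefficients of one new element on $m$ old elements can be permuted in $m!$ ways. A finite geometry lets an ordering behave as if it contained up to $T$ copies of the new element. This allows $T$ values for each of the $m$ partial sums of the coefficients. Fixing a partial sum uses up another coefficient, an *offset*, but $t$ partial sums can share one offset.

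**Proof.** Steps 1–3 describe a system of costs, and Step 4 realizes it by orderings. Steps 5 and 6 turn it into facets.

*Step 1. Words.* The *points* are the members of $\{0,\dots,T-1\}\times\mathbb Z_q$. The *lines* are the $q^2$ sets $\{(\xi,\mu\xi+\eta):0\le\xi<T\}$ with $\mu,\eta\in\mathbb Z_q$. Two lines share at most one point. Let $I$ consist of the lines, the points, and $\ell$ *digits* $0,\dots,\ell-1$, so that $|I|=w$. A *word* is a vector in $\{0,1\}^I$.

For a point $Q$, a line $J$ and $0\le\tau\le T$, define
$$\operatorname{star}(Q)=\mathbf 1_Q+\sum_{J'\ni Q}\mathbf 1_{J'},\qquad z(J,\tau)=\sum_{Q}\bigl(\operatorname{star}(Q)-\mathbf 1_J\bigr),$$
where the last sum runs over the first $\tau$ points of $J$. Its terms have disjoint supports, so $z(J,\tau)$ is a word. If $b\in\mathbb R^I$ is orthogonal to all stars, then
$$b\cdot z(J,\tau)=-\tau b_J. \tag{4}$$
For an integer $0\le v<2^\ell$, let $\operatorname{bin}(v)$ be the word that carries the binary expansion of $v$ on the digits.

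*Step 2. Coefficients.* Among the new elements there will be $Kw$ *columns* $(\gamma,i)$, with $\gamma\in\mathbb Z_K$ and $i\in I$. The *rows* are the elements of the full blocks together with the elements $1$ and $2$. Split every full block $A$ into parts $A_0,\dots,A_t$ of size $m$.

For every quadruple $(A,s,\gamma,J)$, where $1\le s\le t$ and $J$ is a line, choose an enumeration $a_1,\dots,a_m$ of $A_s$ and numbers $\theta_1,\dots,\theta_m\in\{0,\dots,T-1\}$. We call all these choices together the *data*. There are $(m!T^m)^{HtKq^2}$ possible data.

From the data we define a vector $b(a,\gamma)\in\mathbb R^I$ for each row $a$ and each $\gamma$. For each quadruple put $\theta_0=0$ and
$$b(a_p,\gamma)_J=-\beta_p,\qquad \beta_p=(2p-1)T+\theta_{p-1}-\theta_p\qquad(1\le p\le m).$$
Then
$$2T(p-1)<\beta_p<2Tp,\qquad \beta_1+\dots+\beta_p=Tp^2-\theta_p. \tag{5}$$
In particular, these coefficients determine the data.

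If $a$ is the $p$-th element of $A_0$, define the offset
$$b(a,\gamma)_J=\sum_{s=1}^t\binom{\theta^s+1}{2}-tT^2<0, \tag{6}$$
where $\theta^s$ is the number $\theta_p$ chosen for $(A,s,\gamma+s,J)$.

The rows $1$ and $2$ have zero entries on the lines. Every row has entry $-2^\nu$ on digit $\nu$. Finally, choose the entries on the points so that each $b(a,\gamma)$ is orthogonal to all stars.

*Step 3. States.* Give each row a distinct $\ell$-bit name with three fields: block, part and position. The rows $1$ and $2$ use a block number of their own. An *address* is an array $u\in\{0,1\}^{\ell\times2}$. It *admits* the row with name $(v_1,\dots,v_\ell)$ if $u_{i,v_i}=1$ for all $i$. The address of a single row has ones in just these places. The address of a part allows both values throughout the position field. An address with at most one nonzero entry admits no row.

A *height* is a vector $h\in\{0,1\}^{2\ell}$. Its value $\operatorname{val}(h)$ is computed with the weights $1,1,2,2,\dots,2^{\ell-1},2^{\ell-1}$.

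A *state* consists of a height $h$ and, for each *stage* $s=0,\dots,t$, an address $u_s$, a word $z_s$ and an index $\gamma_s\in\mathbb Z_K$. The indices must be distinct. Each row may be put on one stage that admits it, or left off. The *cost* of such a placement is
$$\operatorname{val}(h)+\sum_{s=0}^t\ \sum_{a\text{ on stage }s}b(a,\gamma_s)\cdot z_s. \tag{7}$$

The following states are *admissible*. Anything not specified is arbitrary.

* **(a)** The height and all the words are zero.
* **(b)** The height is zero, and the addresses have at most one nonzero entry in total.
* **(c)** One stage $s$ has the address of a single row, and all other stages have zero words. Either $z_s$ is a star and $h=0$, or $z_s=\operatorname{bin}(2^\nu)$ and $\operatorname{val}(h)=2^\nu$ for a digit $\nu$.
* **(d)** Stage $0$ has the address of row $2$, stage $1$ has the address of row $1$, and the other addresses are zero. Also $z_0=z_1=\operatorname{bin}(1)$ and $\operatorname{val}(h)=1$.
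* **(e)** There are a full block $A$, an index $\gamma$, a line $J$, a number $1\le p\le m$ and numbers $\tau_1,\dots,\tau_t\in\{0,\dots,T\}$ as follows. We have $\gamma_s=\gamma+s$ for all $s$. Stage $0$ has the address of the $p$-th element of $A_0$ and the word $\mathbf 1_J$. Stage $s\ge1$ has the address of $A_s$ and the word $z(J,\tau_s)+\operatorname{bin}(2Tp\tau_s)$. Finally,
$$\operatorname{val}(h)=tT^2+\sum_{s=1}^t\left(Tp^2\tau_s+\binom{\tau_s}{2}\right).$$

All the numbers encoded here are less than $2^\ell$.

In types (a) and (b) the cost is always zero. In type (c) it is nonnegative, and it is zero when the specified row is on stage $s$. In type (d) it is $-1$ if both rows are on stage, and nonnegative otherwise.

Consider type (e). Let $a_1,\dots,a_m$ be the enumeration chosen for $(A,s,\gamma+s,J)$. By (4), putting $a_i$ on stage $s$ adds $\tau_s(\beta_i-2Tp)$ to the cost. By (5), a best choice is to use $a_1,\dots,a_p$, which adds $-\tau_s(Tp^2+\theta^s)$. By (6), the row admitted at stage $0$ should be used. The least cost is therefore
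$$\frac12\sum_{s=1}^t(\tau_s-\theta^s)(\tau_s-\theta^s-1). \tag{8}$$
This is nonnegative, and it is zero when $\tau_s\in\{\theta^s,\theta^s+1\}$ for every $s$.

Admissibility does not depend on the data. It has a certificate of $O(\log n)$ bits, namely the type and its parameters. Given the certificate, each entry of a word is checked by arithmetic on numbers of $O(\log n)$ bits, and so are the addresses and the height. Fix a circuit of AND and NOT gates that checks a state with its certificate and also computes the bits $[\gamma_s=\gamma]$. Its size can be taken to be $(w+K)(\log n)^{O(1)}=o(Kw)$.

Add two free bits $\varphi_1,\varphi_2$, called *flags*, and gates that compute the bits of
$$\varphi_1u_s,\qquad \varphi_2[\gamma_s=\gamma],\qquad \varphi_2h .$$
The *interface bits* are those of $\varphi_1u_s$, $\varphi_2[\gamma_s=\gamma]$ and $z_s$.

*Step 4. Orderings.* In this step, "affine" means affine in the new variables alone. We repeatedly restrict a family of orderings to the zeros of an affine function that is nonnegative on that family. The final family $\Phi$ is then the zero set of one affine function $\rho$ that is nonnegative on all orderings. Indeed, we may take a sum of the functions used, with rapidly decreasing positive weights.

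The new elements are the columns, some *markers* and some *switches*. First fix the relative order of the markers. They divide an ordering into *slots*. For any other element $a$, old or new, the indicator $[a\in\sigma]$ that $a$ lies in slot $\sigma$ is now affine. So we can confine each element to any list of slots. From left to right, the slots are:

1. a slot *Left*;
2. one private *off* slot for each switch;
3. the *stage slots* $C_0^1,R_0,C_0^0,\ \dots,\ C_t^1,R_t,C_t^0$, with one private *on* slot for each switch placed before, between or after them;
4. a slot *Home*, and then a slot *Right*.

The off slots are in the same order as the on slots. Every bit of the circuit has a switch whose on slot precedes all stage slots. Every interface bit also has a switch with its on slot in each later gap between the stage slots, and one with its on slot after the last stage slot. There are $o(Kw)$ switches and markers, so the number of new elements is $k=(1+o(1))Kw$.

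We confine the elements as follows.

* A switch uses its own two slots.
* A column uses Home and the slots $C_s^0,C_s^1$.
* An old element uses Left and Right. A row may also use the slots $R_s$, and an element of the open block may also use Home.

Let $y_e$ indicate that switch $e$ is on. If the slots of $e$ come before the corresponding slots of $e'$, then $e'$ precedes $e$ exactly when $y_e(1-y_{e'})=1$. Hence every quadratic polynomial in the $y_e$ is affine.

Use $(y-y')^2$ to make all switches of one bit agree. Use $(y+y'-1)^2$ for NOT gates, and Rosenberg's polynomial [14]
$$yy'-2yy''-2y'y''+3y''$$
for gates $y''=yy'$. On binary arguments, each is nonnegative and vanishes exactly when the required relation holds. Also require the circuit to accept.

Let $y$ be an interface bit, $\sigma$ a stage slot, and $a$ a row or a column. Take the two switches of $y$ whose on slots flank $\sigma$. The element $a$ lies between them exactly when $y=1$ and $a\in\sigma$. Hence $y\,[a\in\sigma]$ is affine.

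For each column $a=(\gamma,i)$ and each $s$, we may therefore require the nonnegative affine functions
$$\bigl([a\in C_s^0]+[a\in C_s^1]-\varphi_2[\gamma_s=\gamma]\bigr)^2,\qquad [a\in C_s^1](1-z_{s,i}),\qquad [a\in C_s^0]\,z_{s,i}$$
to vanish. Using products of $[a\in R_s]$ with complemented address bits, we likewise allow a row $a$ into $R_s$ only if $\varphi_1u_s$ admits it. This completes the definition of $\Phi$.

An ordering in $\Phi$ is thus given by an admissible state with its certificate, the two flags, a permitted assignment of the old elements to slots, and arbitrary orders inside the slots. Every such choice occurs. A row is *on stage $s$* if it lies in $R_s$. If $\varphi_1=0$, no row is on stage. If $\varphi_2=0$, all columns are at Home. If $\varphi_2=1$, column $(\gamma_s,i)$ lies in $C_s^{z_{s,i}}$, and the remaining columns are at Home.

Fix one ordering in $\Phi$ with both flags zero and all old elements in Left. Number the new elements in the order in which they appear there. All new variables vanish at this ordering.

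*Step 5. A valid lifting.* For a row $a$ and a column $e=(\gamma,i)$, let $\chi(a,e)$ indicate that $a\in R_s$ and $e\in C_s^1$ for the same $s$. On $\Phi$,
$$\chi(a,e)=[e\text{ precedes }a]-[a\in\text{Right}]-\sum_{s'<s}\varphi_2[\gamma_{s'}=\gamma]\,[a\in R_s].$$
So there is an affine function $g$ of the new variables which on $\Phi$ equals
$$\varphi_1\operatorname{val}(\varphi_2h)+\sum_{a,\gamma,i}b(a,\gamma)_i\,\chi\bigl(a,(\gamma,i)\bigr).$$
It is zero if either flag is zero, and it is the cost (7) if both flags are one. By our numbering, neither $g$ nor $\rho$ has a constant term.

On $\Phi$, the function $g$ is negative only in type (d), with both flags one and both rows on stage. There $g=-1$. In such an ordering, $2$ comes immediately before $1$ among the old elements. Exchanging them would lower $f$ by one, so $f\ge1$. Let $\lambda\ge1$ be the least value of $f$ on these orderings. Then $f+\lambda g\ge0$ on $\Phi$, and hence $\lambda g+M\rho\in L(f)$ for large $M$.

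Let $Z$ be the set of orderings in $\Phi$ at which $f+\lambda g=0$. The set
$$\{g'\in L(f): f+g'=0\text{ on }Z\}$$
is a nonempty face of $L(f)$. Choose a vertex $g'$ of this face. By Zemel's theorem, $f+g'\ge0$ defines a facet of $P_{r+k}$.

*Step 6. The facet is prepared and determines the data.* Write
$$g'=g_0+\sum_{a\text{ old}}\ \sum_{e\text{ new}}c_{ae}\,[e\text{ precedes }a],$$
where $g_0$ depends only on the order of the new elements. Let $c(a,\gamma)\in\mathbb R^I$ list the coefficients of $a$ with the columns $(\gamma,i)$.

Suppose that at most one row is on stage, or that all rows on stage belong to one full block. We can then place the other old elements in Left and Right so that $f=0$. To do so, cut $O^*$ at the row or block in question and use (P2). Call these orderings *standard*. Every standard ordering with $g=0$ lies in $Z$ and has $g'=0$.

(i) *The blocks.* Set both flags to zero. Put the open block in Home, the elements before it in $O^*$ in Left, and those after it in Right. If the open block is empty, put all old elements in Left. Every order inside Home gives a member of $Z$. Exchanging neighbours shows that $g'$ has zero coefficients between two columns, and between a column and an element of the open block.

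So (P2) and (P3) hold for $f+g'$ when the columns are added to the open block. If this block becomes full, start a new empty one. The lifted facet is prepared.

With the flags still zero, any cut of $O^*$ between Left and Right gives a member of $Z$. Comparing consecutive cuts gives $\sum_ec_{ae}=0$ for every old $a$. Thus old elements in Left or Right contribute nothing to $g'$.

(ii) *Rows on stage.* The contribution of a row $a\in R_s$ is
$$\varphi_2\,c(a,\gamma_s)\cdot z_s+E_{a,s}(\varphi_1u,\varphi_2v,z).$$
Here $u$ and $z$ list all addresses and words, $v$ lists the bits $[\gamma_{s'}=\gamma]$, and $E_{a,s}$ is an affine function of its arguments. It collects the terms of the markers, the switches, and the columns on earlier stages. Only switches of interface bits can change sides of $R_s$.

Take an admissible state that admits $a$ at stage $s$, with flags $(1,0)$. Compare standard orderings with $a$ alone on stage $s$ and with no row on stage. Both lie in $Z$, so $E_{a,s}(u,0,z)=0$. Make the same comparison for the state of type (a) with the same $u$ and $v$, using flags $(1,0)$ and $(1,1)$. This gives $E_{a,s}(u,0,0)=E_{a,s}(u,v,0)=0$. Since $E_{a,s}$ is affine, $E_{a,s}(u,v,z)=0$.

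With both flags one, a row on stage $s$ therefore contributes exactly $c(a,\gamma_s)\cdot z_s$.

(iii) *The term $g_0$.* Fix a state and a certificate, and regard $g_0$ as a function of the flags. By (i), it does not depend on the orders inside the slots. Putting all old elements in Left shows that it vanishes unless both flags are one. Hence
$$g_0(1,1)=g_0(1,1)-g_0(1,0)-g_0(0,1)+g_0(0,0).$$
The slot of each new element depends on at most one flag. So a pair contributes to the right side only if one member depends on $\varphi_1$ and the other on $\varphi_2$. The first is a switch of $\varphi_1$ or of $\varphi_1u$. The second is a column, or a switch of $\varphi_2$, $\varphi_2v$ or $\varphi_2h$. It follows that
$$g_0(1,1)=\Psi_1(u;v,z)+\Psi_2(u;h),$$
where both terms are affine in $u$, and $\Psi_2$ is linear in $h$.

States of type (b) show that $\Psi_1=0$ whenever $u$ is zero or a unit vector. Therefore $\Psi_1=0$ for all $u$. States of type (c) now give
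$$\Psi_2(u;h)=-c(a,\gamma_s)_\nu$$
whenever $u_s$ is the address of $a$ and $\operatorname{val}(h)=2^\nu$.

Take $h$ to be any unit vector, and vary the addresses of the other stages. Doing this for two values of $s$ shows that $\Psi_2$ does not depend on $u$. It is thus a linear function of $h$ that agrees on any two heights of value $2^\nu$. By induction on $\nu$, it equals $\kappa\operatorname{val}(h)$ for some constant $\kappa$. We also obtain $c(a,\gamma)_\nu=-\kappa2^\nu$.

(iv) *The data.* By (i)–(iii), if both flags are one and no old element is at Home, then
$$g'=\kappa\operatorname{val}(h)+\sum_s\ \sum_{a\text{ on stage }s}c(a,\gamma_s)\cdot z_s. \tag{9}$$
Take an ordering of type (d) that attains the minimum $\lambda$ in Step 5. Move its old elements from Home to Right without changing their order. It still belongs to $Z$, and (9) gives $\lambda-\kappa=0$.

States of type (c) with stars show that every $c(a,\gamma)$ is orthogonal to all stars. So (4) applies to it.

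Finally fix a quadruple $(A,s,\gamma+s,J)$ and a number $p$. By (8), there are two standard orderings of type (e) in $Z$ with the same rows on stage, one with $\tau_s=\theta_p$ and one with $\tau_s=\theta_p+1$, all other $\tau_{s'}$ being equal. Subtracting their equations (9) gives
$$\lambda(Tp^2+\theta_p)-\sum_{i=1}^p\bigl(c(a_i,\gamma+s)_J+2\lambda Tp\bigr)=0 .$$
By (5), this says that
$$\sum_{i=1}^pc(a_i,\gamma+s)_J=-\lambda(\beta_1+\dots+\beta_p).$$
It holds for every $p$, so $c(a_p,\gamma+s)_J=-\lambda\beta_p$. The number $\lambda$ does not depend on the data. Hence $g'$ determines the data.

All the lifted inequalities have coefficient $1$ on $x_{12}$, so different data give different facets. ∎

## 3. The repeated lifting procedure

**Theorem 3.** *For all $n\ge2$ and $1\le k\le n$,*
$$F(n,k)\le n^2\,2^n\,n!\,\bigl(23n\sqrt{k\ln n}\bigr)^{D}. \tag{10}$$
*For every fixed $\alpha\in(0,1]$,*
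$$F(n,n^\alpha)=n^{(1/2+\alpha/4+o(1))n^2},$$
*and this many facets are obtained from $x_{12}\ge0$ alone.*

**Proof.** There are at most $2^nn!$ choices of the numbering and of $r_1,\dots,r_s$. The polytope $P_{r_1}$ has at most $kn$ variables, and each later step introduces at most $kn$. Apply Theorem 1 with $V=n^n$, using part (b) for $P_{r_1}$ and part (a) for each lifting polyhedron. In the latter case, $X$ is the set of value vectors of the new variables. The numbers of variables add up to $D$, which proves (10) and the asymptotic upper bound.

For the lower bound, fix $\delta$ and $t$ as in Section 2. The facet $x_{12}\ge0$ of $P_2$ is prepared, with an empty open block. Apply Theorem 2 for as long as the number of elements stays at most $n$. Add any remaining elements in one last step, using any vertex of the lifting polyhedron. Each step adds $O(n^{\alpha-\delta/2})$ elements, which is at most $n^\alpha$ for large $n$.

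Later steps do not change earlier coefficients, so different sequences of choices give different facets.

Suppose that Theorem 2 is applied $S$ times. Then $SKw=(1-o(1))n$. Before application $i$, the number $H_i$ of full blocks satisfies
$$H_i(t+1)m\ge(i-1)Kw-(t+1)m .$$
Since $m!\ge(m/3)^m$, we obtain at least $(mT/3)^W$ facets, where
$$W=\sum_{i=1}^SH_i\,tmKq^2\ \ge\ \frac{t}{t+1}\cdot\frac{q^2}{w}\left(\frac{n^2}{2}-o(n^2)\right).$$
Here $q^2/w=t/(t+1)+o(1)$ and $mT=\Theta(n^{1+\alpha/2-\delta})$. Consequently,
$$\liminf_{n\to\infty}\frac{\log F(n,n^\alpha)}{n^2\log n}\ \ge\ \frac12\left(\frac t{t+1}\right)^2\left(1+\frac\alpha2-\delta\right).$$
Let $t\to\infty$ and $\delta\to0$. ∎

Comparing $\alpha=1$ with smaller values gives the following.

**Corollary 1.** *The polytope $P_n$ has $n^{(3/4+o(1))n^2}$ facets. For fixed $\alpha\in(0,1)$, the proportion that have width at most $n^\alpha$ is $n^{-((1-\alpha)/4+o(1))n^2}$.*

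The acyclic subgraph polytope [7] is the convex hull of the incidence vectors $y$ of acyclic arc sets.

**Corollary 2.** *The acyclic subgraph polytope of the complete digraph on $n$ nodes has $n^{(3/4+o(1))n^2}$ facets.*

**Proof.** The equations $y_{ij}+y_{ji}=1$ define a face isomorphic to $P_n$. A polytope has at least as many facets as any of its faces, which gives the lower bound.

Subsets of acyclic sets are acyclic. So every facet other than a nonnegativity constraint has the form $cy\le c_0$ with $c\ge0$. A tight acyclic set extends to a linear ordering, which is also tight and agrees with it on the support of $c$.

If the support contains two opposite arcs, every tight set therefore satisfies $y_{ij}+y_{ji}=1$, and this determines the facet. Otherwise the support is one of at most $3^D$ oriented graphs, and the inequality defines a facet of the projection of the linear orderings onto its arcs. By Theorem 1(b), each such projection has at most $(D+1)(23\sqrt{Dn\ln n})^D$ facets. ∎

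The count also shows that families with few coefficient values contain a vanishing share of the facets.

**Corollary 3.** *For fixed $0<\varepsilon<3/2$, all but a proportion $n^{-(\varepsilon/2-o(1))n^2}$ of the facets of $P_n$ have more than $n^{3/2-\varepsilon}$ distinct coefficients.*

**Proof.** A facet with $s$ distinct coefficients partitions the variables into $s$ classes, in one of at most $s^D$ ways. Summing the variables in each class maps $P_n$ onto a full dimensional lattice polytope in $[0,D]^s$. The inequality defines a facet of this image. By the argument for Theorem 1(b), the image has at most $(s+1)\,s!\,D^s$ facets.

Summing over $s\le n^{3/2-\varepsilon}$ gives at most $n^{(3/4-\varepsilon/2+o(1))n^2}$ facets. Now apply Corollary 1. ∎

**Remark.** (1) Width counts elements, and even a single new element brings many variables. We make no claim about lifting the variables $x_{ij}$ singly in an arbitrary order.

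(2) For $k=n^{o(1)}$, including $k=1$, inequality (10) gives $F(n,k)\le n^{(1/2+o(1))n^2}$. We have not proved a matching lower bound for bounded $k$, since each batch must contain its own circuit.

## 4. Examples

**Example 1.** Lift $x_{12}\ge0$ by one element, with $g=c_1x_{13}+c_2x_{23}$. The polyhedron $L(f)$ is
$$c_1\ge-1,\qquad c_2\ge0,\qquad c_1+c_2\ge0 .$$
Its vertices $(0,0)$ and $(-1,1)$ give the facets
$$x_{12}\ge0,\qquad x_{12}-x_{13}+x_{23}\ge0 .$$
The corresponding simplices in the proof of Theorem 1 are the two halves of the unit square.

**Example 2.** We illustrate Steps 1–3 with $q=3$, $T=2$ and $m=2$. The line $J=\{(0,0),(1,0)\}$ meets four other lines. The word $z(J,2)$ has ones on those four lines and on the two points of $J$. Although it is a zero–one vector, its product with any vector $b$ orthogonal to the stars is $-2b_J$.

The four choices of $(\theta_1,\theta_2)$ give
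$$(\beta_1,\beta_2)=(2,6),\quad(2,5),\quad(1,7),\quad(1,6).$$
With the two enumerations of the rows, these are the $m!T^m=8$ possibilities for one quadruple.

Take $(\beta_1,\beta_2)=(1,7)$. The share of one stage in the height, plus the best contribution of its rows, is as follows.

| | $\tau=0$ | $\tau=1$ | $\tau=2$ |
|---|---|---|---|
| $p=1$ | $0$ | $-1$ | $-1$ |
| $p=2$ | $0$ | $0$ | $1$ |

The tie for $p=1$ forces $\beta_1=1$, and the tie for $p=2$ forces $\beta_1+\beta_2=8$. These are the equations from which Step 6 recovers the data.
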